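# A short proof of corrected limit theorems for partial linear single index models with distortion measurement errors

Claude

*Autonomous unpublished manuscript*

**Abstract** The main theorem of Zhang, Yu, Zhu and Liang (2013) asserts that their covariate-adjusted estimator of the linear coefficients is root-$n$ asymptotically normal around the true value. We show that this is false as stated, and give a short proof of a corrected theorem. The correction adds a smoothing bias and a term for the error in the estimated index. When $nh^4/\log^2 n\to\infty$ and a rank condition holds, we also prove joint asymptotic normality, after deterministic recentring, for the local solution of the estimating equation for the index. We assume bounded conditional fourth moments, fixed or inactive trimming, and a design density bounded below at the retained points. The permitted bandwidths depend on the moments of the covariates. Both limit theorems follow from one lemma, based on the Efron–Stein inequality, and no U-statistic projection is needed.

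**Keywords** Covariate adjustment · Efron–Stein inequality · Minimum average variance estimation (MAVE) · Single index · Smoothing bias

## 1 Introduction

The partial linear single index model (Carroll et al. 1997) is
$$Y=X^\tau\beta_0+g(Z^\tau\theta_0)+\varepsilon, \tag{1}$$
where $X\in\mathbb R^p$, $Z\in\mathbb R^q$, $g$ is unknown, and $\theta_0\in\Theta=\{\theta:|\theta|=1,\ \theta_1>0\}$. Under multiplicative distortion one observes $Z$, a scalar confounder $U$ independent of $(X,Z,\varepsilon)$, and
$$\tilde Y=\phi(U)Y,\qquad \tilde X=\psi(U)X,\qquad E\phi(U)=1,\quad E\psi(U)=I_p. \tag{2}$$
The function $\phi$ and the matrix $\psi=\operatorname{diag}(\psi_1,\dots,\psi_p)$ are unknown.

For linear models, Şentürk and Müller (2005, 2006) recovered $\beta_0$ by averaging local regression coefficients. Cui et al. (2009) treated nonlinear models by first estimating the distortions. For undistorted data, MAVE was introduced by Xia et al. (2002), and its limit theory was developed by Xia (2006) and Xia and Härdle (2006). Zhang et al. (2013), hereafter ZYZL, combined coefficient averaging with MAVE. Their Theorem 2 states that $\sqrt n(\hat\beta-\beta_0)$ has a centred normal limit whenever the bandwidth satisfies $nh^2\to\infty$ and $nh^6\to0$. Their Theorem 3 is the companion statement for $\hat\theta$. We know of no other proof for these estimators.

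Their Theorem 2 cannot be proved at its printed strength, because it is false. In an example with $h=n^{-1/5}$, we find that $\sqrt n(\hat\beta-\beta_0)\to-\infty$ in probability. We therefore prove corrected statements, whose restrictions are collected in Remark 3.

ZYZL split each estimator into many double sums, compute their orders, and project the critical ones as U-statistics. We use instead that the coefficient estimator and the MAVE estimating function are both averages of smooth functions of the same local sums. We differentiate such an average in $\theta$, and we delete one observation from it. The first operation gives the Jacobian. The second gives the influence function, through the inequality of Efron and Stein (1981). Both need only uniform consistency of the local sums, with no rate.

The tools are not new. Delyon and Portier (2016) applied the Efron–Stein inequality to averages involving kernel estimates. Xu et al. (2026) obtained an influence function for another single index estimator by following one observation through the refitting. Non-negligible bias in kernel-based semiparametric estimators is studied by Cattaneo and Jansson (2018).

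Section 2 contains the estimators and the limit theorems, and Sect. 3 the counterexample. Conditions and proofs are in the Appendix.

## 2 Estimation and main results

Put $T=Z^\tau\theta_0$ and $b(u)=\phi(u)\psi(u)^{-1}\beta_0$. Then
$$\tilde Y=\tilde X^\tau b(U)+\phi(U)g(T)+\phi(U)\varepsilon. \tag{3}$$
Let $O_i=(X_i,Z_i,U_i,\varepsilon_i)$, $i\le n$, be i.i.d. Write $Z_{ij}=Z_i-Z_j$, and likewise $T_{ij}$ and $U_{ij}$.

### 2.1 The estimators

For a kernel $K$, a bandwidth $h$ and $\theta\in\mathbb R^q$, set
$$t_{ij}=\frac{Z_{ij}^\tau\theta}{h},\quad u_{ij}=\frac{U_{ij}}h,\quad k_{ij}=\frac{K(t_{ij})K(u_{ij})}{nh^2},\quad m_{ij}=(\tilde X_i^\tau,1,t_{ij},u_{ij})^\tau .$$
For each $j$, regress $\tilde Y_i$ on $m_{ij}$ by least squares with weights $k_{ij}$. Let $\hat b_j$ be the coefficient of $\tilde X_i$, let $h\hat d_j$ be that of $t_{ij}$, and let $e_{ij}$ be the residuals. Given a fixed measurable trimming function $w=w(Z)\in\{0,1\}$, define
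$$\hat\beta_r(\theta)=\frac{\sum_j w_j\tilde X_{jr}\hat b_{jr}}{\sum_j w_j\tilde X_{jr}},\qquad
S(\theta)=\frac1n\sum_j w_j\hat d_j\,\frac{\sum_i k_{ij}Z_{ij}e_{ij}}{\sum_i k_{ij}}. \tag{4}$$

The MAVE update, formulas (5)–(6) of ZYZL, normalizes $\theta+Q^{-1}S(\theta)$, where the Gram matrix $Q$ is positive definite whenever the update is defined. The normal equations give $\theta^\tau S(\theta)=0$. At a fixed point, $S(\theta)=\lambda Q\theta$ for a scalar $\lambda$, and multiplication by $\theta^\tau$ shows that $\lambda=0$. The fixed points are thus the zeros of $S$.

In place of $w_j$, ZYZL use the indicator that $\sum_i k_{ij}$ exceeds a constant $c_0c_1$. Their formula (9) uses every $\hat b_j$, but their (5) defines $\hat b_j$ only if this indicator is one. Whenever their estimator is defined, it is therefore (4) with $w\equiv1$. Allowing a fixed $w$, as in Härdle et al. (1993), also covers index densities that vanish at the ends of their support.

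### 2.2 Asymptotic results for $\hat\beta$ and $\hat\theta$

Write $A^{\otimes2}=AA^\tau$, $\phi=\phi(U)$, $\psi=\psi(U)$, and
$$\xi=E(X\mid T),\quad W=\operatorname{Var}(X\mid T),\quad \mathcal C=\operatorname{Cov}(X,Z\mid T),\quad \pi=E(w\mid T),$$
$$M=\operatorname{diag}\{E(wX)\},\qquad L=M^{-1}\operatorname{diag}(\beta_0),\qquad F=M^{-1}\operatorname{diag}\{E(wX\mid T)\}.$$
Define
$$\chi=wL(\phi I_p-\psi)X+\phi FW^{-1}(X-\xi)\varepsilon,\qquad H=E\{g'(T)FW^{-1}\mathcal C\}.$$
The vector $\chi$ has mean zero and covariance
$$\Sigma_\beta=L\,E\big[w\{(\phi I_p-\psi)X\}^{\otimes2}\big]L+\sigma^2E(\phi^2FW^{-1}F).$$
Without trimming, this is the covariance in Theorem 2 of ZYZL.

Let $\bar b(t,u)$ be the coefficient of $\tilde X$ in the population regression of $\tilde Y$ on $(\tilde X,1,T,U)$ with weight $K\{(T-t)/h\}K\{(U-u)/h\}$. The smoothing bias is
$$B_h=M^{-1}E\big[w\operatorname{diag}(\tilde X)\{\bar b(T,U)-b(U)\}\big].$$
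Our bandwidth condition is that, for some $\nu\in[4,\infty]$,
$$X\in L^\nu,\qquad h\to0,\qquad n^{1-2/\nu}h^2/\log n\to\infty. \tag{5}$$

**Theorem 1** *Assume Conditions* (C1)–(C5) *of the Appendix and* (5). *Then $B_h=O(h^2)$. For every random $\tilde\theta$ with $\tilde\theta-\theta_0=o_P(h)$,*
$$\hat\beta(\tilde\theta)-\beta_0=B_h-H(\tilde\theta-\theta_0)+\frac1n\sum_{i=1}^n\chi_i+o_P\big(n^{-1/2}+|\tilde\theta-\theta_0|\big).$$
*In particular, if $\tilde\theta$ is root-$n$ consistent, then*
$$\sqrt n\{\hat\beta(\tilde\theta)-\beta_0-B_h+H(\tilde\theta-\theta_0)\}\xrightarrow{L}N(0,\Sigma_\beta).$$

*Remark 1* Suppose that $\tilde\theta$ is root-$n$ consistent and $H=0$. Both hold automatically when $q=1$ and $\tilde\theta\in\Theta$. Under the conditions of Theorem 1, the conclusion printed by ZYZL then holds if and only if $\sqrt nB_h\to0$, for which $nh^4\to0$ suffices. The two additional terms in Theorem 1 are lost in Steps 2.1.1 and 2.1.2 of their proof.

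The next theorem needs no preliminary estimator of $\theta_0$. Let
$$Z^\circ=Z-E(Z\mid T)-\mathcal C^\tau W^{-1}(X-\xi),\qquad D=E\{\pi\phi^2g'(T)^2(Z^{\circ})^{\otimes2}\},$$
$$\Sigma_\theta=\sigma^2D^+E\{\pi^2\phi^4g'(T)^2(Z^{\circ})^{\otimes2}\}D^+,\qquad \delta_n=h^2+(nh^3)^{-1}.$$
Here $D^+$ is the Moore–Penrose inverse. Note that $D\theta_0=0$.

**Theorem 2** *Assume* (C1)–(C5), *$\operatorname{rank}D=q-1$, $h\to0$ and $nh^4/\log^2n\to\infty$. Take any $\rho_n\to0$ with $\delta_n=o(h\rho_n)$. With probability tending to one, $S$ has exactly one zero $\hat\theta$ in $\{\theta\in\Theta:|\theta-\theta_0|\le h\rho_n\}$. There are nonrandom $\theta_n=\theta_0+O(\delta_n)$ and $\beta_n=\beta_0+O(\delta_n)$ such that*
$$\sqrt n\big(\hat\beta(\hat\theta)-\beta_n,\ \hat\theta-\theta_n\big)\xrightarrow{L}(\mathcal N_1-H\mathcal N_2,\ \mathcal N_2),$$
*where $\mathcal N_1\sim N(0,\Sigma_\beta)$ and $\mathcal N_2\sim N(0,\Sigma_\theta)$ are independent.*

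*Remark 2* The limiting covariance of $\hat\beta(\hat\theta)$ is thus $\Sigma_\beta+H\Sigma_\theta H^\tau$. The covariance of $\hat\theta$ also differs from the printed one. If $X$ is independent of $Z$ and nothing is trimmed, $\Sigma_\theta$ is four times the matrix in Theorem 3 of ZYZL.

*Remark 3* The results have the following restrictions.

- Our conditions include some that ZYZL do not list: interval supports, a Lipschitz density for $U$, a density lower bound at retained points, conditional moment assumptions, and the rank condition. We need fewer derivatives than they do, and conditions on the index only at $\theta_0$.
- Condition (5) is stronger than $nh^2\to\infty$, by a logarithm when $X$ is bounded. It is weaker than what their Lemma 1 requires when applied to the entries of $X^{\otimes2}$. We do not need $nh^6\to0$.
- Data-dependent trimming is covered only when it removes no observation.
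- Theorem 2 concerns the local fixed point of MAVE. We do not prove that the iteration reaches it from an arbitrary consistent starting value.

## 3 A counterexample

Let $p=q=1$, a case that ZYZL explicitly include. Take $X,Z,U,\varepsilon$ independent, with $X$ uniform on $\{1,3\}$, $Z$ and $U$ uniform on $[0,1]$, and $\varepsilon\sim N(0,1)$. Put
$$\beta_0=1,\quad g(t)=t,\quad \phi\equiv1,\quad \psi(u)=u+\tfrac12,\quad h=n^{-1/5},\quad c_0=c_1=\tfrac13 .$$
Let every kernel be $\frac{35}{32}(1-t^2)_+^3$.

Conditions (A1)–(A8) of ZYZL hold. The conditional moments, densities, link and distortions are polynomials on their supports. The link is nonconstant, the distortions do not vanish, and both densities exceed $1/3$. All moments are finite, $\operatorname{Var}(X,Z)$ is positive definite, $W=1$, $EX=2$ and $\Sigma_\beta>0$. The kernel is a symmetric, compactly supported $C^2$ density. Moreover, $nh^2\to\infty$ and $nh^6\to0$. Since $\Theta=\{1\}$, the index is known.

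**Theorem 3** *In this example, with probability tending to one, the rule of ZYZL trims no observation. Their estimator satisfies $\sqrt n(\hat\beta-\beta_0)\to-\infty$ in probability.*

The cause is attenuation: within each window, the remaining variation of $\psi(U)$ acts as measurement error. The bias computed in Sect. A.5 does not depend on the law of $Z$ or on the choice of $w$.

## A Appendix

### A.1 Conditions

(C1) $Z$ is bounded. The densities $f_T$ and $f_U$ are supported on compact intervals and are Lipschitz there. The product $f(T,U)=f_T(T)f_U(U)$ is bounded away from zero on $\{w=1\}$.

(C2) The first and second moments of $(X,Z)$ given $T=t$ are Lipschitz in $t$, $W(t)$ is invertible, and $E(|X|^4\mid T=t)$ is bounded, on the interval supporting $T$.

(C3) The functions $g,\phi,\psi_r$ are twice continuously differentiable on the respective intervals. No $\psi_r$ vanishes, and $E(wX_r)\ne0$ for every $r$.

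(C4) $E(\varepsilon\mid X,Z)=0$, $E(\varepsilon^2\mid X,Z)=\sigma^2$, and $E(\varepsilon^4\mid X,Z)$ is bounded.

(C5) $K$ is a symmetric density supported in $[-1,1]$, with bounded second derivative on $\mathbb R$.

### A.2 Technical lemmas

Besides Bernstein's inequality, we use two standard facts. The first is the Efron–Stein inequality (Boucheron et al. 2013, Theorem 3.1). If $V$ is a square-integrable function of independent variables and $V^{(i)}$ is a square-integrable function of all but the $i$th, then
$$E|V-EV|^2\le\sum_iE|V-V^{(i)}|^2. \tag{6}$$
For the second, let $\eta_i$ be independent centred variables with variances at most $\sigma^2$. Let $l_i$ be nonrandom functions on $\{s\in\mathbb R^q:|s|\le\rho\}$ with Lipschitz constants $\lambda_i$. Then
$$E\sup_{|s|\le\rho}\Big|\sum_i\{l_i(s)-l_i(0)\}\eta_i\Big|\le C\rho\sigma\Big(\sum_i\lambda_i^2\Big)^{1/2}, \tag{7}$$
where $C$ depends only on the dimensions. This is symmetrization followed by Dudley's entropy bound for the metric $(\sum\lambda_i^2\eta_i^2)^{1/2}|s-s'|$ (van der Vaart and Wellner 1996, Lemma 2.3.6 and Corollary 2.2.8).

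**An exact representation.** Write $\theta=\theta_0+hs$ with $|s|\le\rho_n$, where $\rho_n\to0$ is any nonrandom sequence. A plain $\partial$ denotes differentiation in $s$. Subscripts on $\phi,\psi,b,g,\xi,f$ denote evaluation at an observation. Put
$$N=nh^2,\quad x_i=1+|X_i|,\quad d_j=\phi_jg'_j,\quad \kappa_{ij}=N^{-1}I\{|T_{ij}|\le2h,\ |U_{ij}|\le h\},$$
$$r_{ij}=\tilde X_i^\tau(b_i-b_j)+\phi_ig_i-\phi_jg_j-d_jT_{ij}-(\phi_j'g_j+\xi_j^\tau\psi_jb_j')U_{ij}.$$
This remainder does not depend on $s$. For large $n$, $k_{ij}=0$ wherever $\kappa_{ij}=0$. Where $\kappa_{ij}\neq0$, Taylor's formula gives
$$r_{ij}/h=u_{ij}(X_i-\xi_j)^\tau\psi_jb_j'+O(hx_i). \tag{8}$$
With $v_{ij}=(m_{ij}^\tau,Z_i^\tau)^\tau$, define the local sums
$$A_j=(G_j,R_j)=\sum_ia_{ij},\qquad a_{ij}=\Big(k_{ij}v_{ij}^{\otimes2},\ k_{ij}v_{ij}\frac{r_{ij}+\phi_i\varepsilon_i}{h}\Big).$$
Subscripts $m$ and $z$ select the two blocks of $v_{ij}$. Subscripts $X$, $1$ and $t$ select the corresponding coordinates of $m_{ij}$.

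By (3) and $T_{ij}=ht_{ij}-hZ_{ij}^\tau s$,
$$\tilde Y_i=m_{ij}^\tau\gamma_j+r_{ij}+\phi_i\varepsilon_i-hd_jZ_i^\tau s,$$
for a vector $\gamma_j$ with $\gamma_{j,X}=b_j$ and $\gamma_{j,t}=hd_j$. The fitted coefficient vector is therefore $\gamma_j+h\Gamma_j(A_j,s)$, where
$$\Gamma_j(G,R,s)=G_{mm}^{-1}(R_m-d_jG_{mz}s).$$
Let $V^\beta(\theta)=n^{-1}\sum_jw_j\operatorname{diag}(\tilde X_j)(\hat b_j-b_j)$. Since $\sum_ik_{ij}e_{ij}=0$, we may replace $Z_{ij}$ by $Z_i$ in the numerator of $S$. Hence both $V^\beta$ and $S$ have the form
$$V(\theta)=\frac hn\sum_jw_j\Phi_j(A_j,s), \tag{9}$$
with, respectively,
$$\Phi_j=\operatorname{diag}(\tilde X_j)\Gamma_{j,X},\qquad
\Phi_j=(d_j+\Gamma_{j,t})\,\frac{R_z-d_jG_{zz}s-G_{zm}\Gamma_j}{G_{11}}. \tag{10}$$
In both cases $\Phi_j(G,0,0)=0$. Also, $\Phi_j$ and its first two derivatives are bounded by $Cx_j$ on compact sets where $G_{mm}$ is positive definite.

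**The local sums.** Let $\bar A_j=(\bar G_j,\bar R_j)=nE(a_{ij}\mid O_j)$ for $i\ne j$, and let
$$G_j^*=f_j\iint K(t)K(u)\,E\big[\{(X^\tau\psi_j,1,t,u,Z^\tau)^\tau\}^{\otimes2}\mid T=T_j\big]\,dt\,du, \tag{11}$$
with $\psi_j$ held fixed in the expectation. Call $j$ *interior* if $(T_j,U_j)$ is more than $2h$ from the boundary of the supporting rectangle. This fails with probability $O(h)$.

The lemmas assume (C1)–(C5) and cover two cases. In the *full case*, (5) holds with $\nu=4$, that is, $h\to0$ and $nh^4/\log^2n\to\infty$. In the *noiseless case*, $\phi_i\varepsilon_i$ is deleted from $a_{ij}$, and (5) holds for some $\nu$.

**Lemma 1** *The following hold uniformly in $j$ and $|s|\le\rho_n$.*

(a) *$A_j-\bar A_j$, $\partial A_j-\partial\bar A_j$ and $\max_i|a_{ij}|$ are $o_P(1)$.*

(b) *$\bar A_j$ and $\partial\bar A_j$ are bounded. If $w_j=1$ and $n$ is large, the eigenvalues of $\bar G_{j,mm}$ and $G^*_{j,mm}$ are bounded away from zero.*

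(c) *For interior $j$, the quantities $\bar G_j-G_j^*$, $\bar R_j$ and $\partial\bar R_j$ are $O(h+|s|)$.*

*Proof* (a) We use the usual truncation argument (cf. Mack and Silverman 1982). The noiseless part of $a_{ij}$, its gradient, and the Lipschitz constant of its gradient are at most $C\kappa_{ij}x_i^2$. For the noise part the bound is $C\kappa_{ij}x_i|\varepsilon_i|/h$.

Discard noiseless terms with $x_i>n^{1/\nu}$ (none if $\nu=\infty$) and noise terms with $x_i|\varepsilon_i|>n^{1/4}$. With probability tending to one nothing is discarded. By the conditional fourth moment bounds, the conditional means change by $o(1)$.

The remaining summands of the two kinds are bounded by $Cn^{2/\nu}/N$ and $C(nh^4)^{-3/4}$. Given $O_j$, their variances over $i\ne j$ sum to at most $C/N$ and $C/(nh^4)$. Each bound is $o(1/\log n)$ in the case where it is needed. By Bernstein's inequality, a deviation of fixed size has probability smaller than any power of $1/n$. A union bound over $j$ and a grid of polynomially many $s$ finishes the proof, since the Lipschitz constants grow at most polynomially.

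(b) The noise has conditional mean zero, and $nE(\kappa_{ij}x_i^2\mid O_j)\le C$. Thus $\bar A_j$ and $\partial\bar A_j$ are uniformly bounded and Lipschitz in $s$, and we may take $s=0$ from now on.

A change of variables shows that, up to $O(h)$, $\bar G_j$ is the integral (11) restricted to those $(t,u)$ for which $(T_j+ht,U_j+hu)$ lies in the rectangle. This set contains a quadrant of $[-1,1]^2$. Under the normalized measure on a quadrant, $\psi_jX$, $t$ and $u$ are independent, with bounded means and with covariances bounded below. This gives the eigenvalue bounds.

(c) For interior $j$ the restriction in (b) is void, so $\bar G_j=G_j^*+O(h)$. In $\bar R_j$ and $\partial\bar R_j$, insert (8) and replace $\psi(U_i)$ and $f_U(U_i)$ by their values at $U_j$. This costs $O(h)$. The integrand is then odd in $u$ in every row except the one belonging to $u_{ij}$.

That row involves only conditional moments of order at most two. Replace these and $f_T$ by their values at $T_j$, again at cost $O(h)$. The row of $\bar R_j$ then vanishes because $E(X-\xi\mid T)=0$. The row of $\partial\bar R_j$ vanishes because $\int K'=0$. □

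Put $y_i=\sum_{j\ne i}\kappa_{ij}x_j$. For $j\ne i$ and $1\le l\le4$ we have $nE(\kappa_{ij}^lx_j^l\mid O_i)\le CN^{1-l}$. Expanding the fourth power gives
$$E(y_i^4\mid O_i)\le C. \tag{12}$$

**Lemma 2** *Let $P_j=P(X_j,Z_j,U_j)$, and let $\tilde P_j$ be random matrices with $|P_j|+|\tilde P_j|\le Cx_j$. Suppose that $|\tilde P_j-P_j|/x_j=o_P(1)$ uniformly over interior $j\ne1$. Put $\ell_i=f_iE(P_i\mid T_i,U_i)v_{ii}$. Then, for nonrandom $s\to0$,*
$$\varepsilon_1\Big(\sum_{j\ne1}\tilde P_jk_{1j}v_{1j}-\ell_1\Big)\to0\quad\text{in }L^2 .$$

*Proof* With probability tending to one, $(T_1,U_1)$ is more than $4h$ from the boundary, and then every contributing $j$ is interior. Replacing $\tilde P_j$ by $P_j$ and $s$ by $0$ therefore costs at most $|\varepsilon_1|x_1y_1$ times a bounded $o_P(1)$ factor. This tends to zero in $L^2$, because $\varepsilon_1x_1y_1$ is bounded in $L^4$ by (12).

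Given $O_1$, the new sum has independent terms and variance at most $Cx_1^2/N$. Its mean is
$$\frac{n-1}n\iint K(t)K(u)\,\bar P(T_1-ht,U_1-hu)\,(\tilde X_1^\tau,1,t,u,Z_1^\tau)^\tau\,dt\,du,$$
where $\bar P=fE(P\mid T,U)$ is bounded. The mean is at most $Cx_1$ in norm, and it tends to $\ell_1$ almost surely by Lebesgue's differentiation theorem. Dominated convergence completes the proof. □

**The main lemma.** By Lemma 1, there is a compact set on which $G_{mm}$ is positive definite and which contains all the points $(G_j^*,0,0)$ and $(\bar A_j,s)$ with $w_j=1$. It can be chosen to contain, with probability tending to one, all the corresponding $(A_j,s)$ as well. Multiply $\Phi_j$ by a smooth cutoff that equals one near this set and has compact support in $\{G_{mm}>0\}$.

With probability tending to one, this leaves $V$ unchanged on $|s|\le\rho_n$. The bounds $Cx_j$ on $\Phi_j$ and its derivatives now hold everywhere. Expectations of $V$ always refer to this version. Define
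$$J=E\{w_1\partial_s\Phi_1(G_1^*,0,0)\},\qquad P_j=w_j\partial_R\Phi_j(G_j^*,0,0),$$
and let $\ell_i$ be as in Lemma 2.

**Lemma 3**

(a) *$\partial V/\partial\theta=J+o_P(1)$, uniformly on $|\theta-\theta_0|\le h\rho_n$.*

(b) *For every nonrandom sequence $\theta$ in this ball,*
$$V(\theta)=EV(\theta)+n^{-1}\sum_i\ell_i\phi_i\varepsilon_i+o_P(n^{-1/2}).$$
*In the noiseless case the sum is absent.*

(c) *Let $\mu_h=hE\{w_1\Phi_1(\bar A_1,0)\}$, evaluated at $s=0$. Then $\mu_h=O(h^2)$. The difference $EV(\theta_0)-\mu_h$ is $O\{(nh^3)^{-1}\}$ in the full case and $O\{(nh)^{-1}\}$ in the noiseless case.*

*Proof* (a) By the chain rule,
$$\frac{\partial V}{\partial\theta}=\frac1n\sum_jw_j\big(\partial_G\Phi_j\,\partial G_j+\partial_R\Phi_j\,\partial R_j+\partial_s\Phi_j\big).$$
Non-interior indices contribute $O_P(h)$. For interior indices, Lemma 1 gives, uniformly, $(A_j,s)=(G_j^*,0,0)+o_P(1)$, $\partial G_j=O_P(1)$ and $\partial R_j=o_P(1)$. Since $\partial_G\Phi_j(G,0,0)=0$, only the last term survives. The law of large numbers gives its limit $J$.

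(b) Delete the first observation, and put $V^{(1)}=(h/n)\sum_{j\ne1}w_j\Phi_j(A_j-a_{1j},s)$. The term $j=1$ of $nV$ is $O(hx_1)$, and the noiseless part of $a_{1j}$ is $O(\kappa_{1j}x_1^2)$. Hence
$$n(V-V^{(1)})=\phi_1\varepsilon_1\sum_{j\ne1}\tilde P_jk_{1j}v_{1j}+O(hx_1+hx_1^2y_1),$$
where
$$\tilde P_j=w_j\int_0^1\partial_R\Phi_j(A_j-\lambda a_{1j},s)\,d\lambda .$$
The remainder tends to zero in $L^2$ by (12). Lemma 1 shows that Lemma 2 applies to $\tilde P_j$. So $n(V-V^{(1)})-\ell_1\phi_1\varepsilon_1\to0$ in $L^2$. By (6) and symmetry,
$$E\Big|V-EV-\frac1n\sum_i\ell_i\phi_i\varepsilon_i\Big|^2\le nE\Big|V-V^{(1)}-\frac{\ell_1\phi_1\varepsilon_1}n\Big|^2=o(n^{-1}).$$
In the noiseless case, omit all terms containing $\varepsilon$.

(c) We have $|\Phi_1(\bar A_1,0)|\le Cx_1|\bar R_1|$. Here $\bar R_1$ is $O(h)$ if index 1 is interior, and is bounded otherwise. Thus $\mu_h=O(h^2)$.

Next, $EV(\theta_0)=hE\{w_1\Phi_1(A_1,0)\}$. Put $\omega=1/h$ in the full case and $\omega=1$ in the noiseless case. Removing $a_{11}$ from $A_1$ costs $O(h\omega/N)$. Given $O_1$, the remaining sum has mean $(1-1/n)\bar A_1$ and variance $O(\omega^2/N)$. A second-order Taylor expansion at $\bar A_1$ gives a total error of $O(h\omega^2/N)$. □

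**The values of $\ell$ and $J$.** Under the second-moment matrix $G_j^*/f_j$, the coordinates $t$ and $u$ are orthogonal to all others. Ordinary regression with an intercept gives, suppressing $j$ and writing $m=m_{jj}$,
$$\{(G^*_{mm})^{-1}m\}_X=f^{-1}\psi^{-1}W^{-1}(X-\xi),\qquad \{(G^*_{mm})^{-1}G^*_{mz}\}_X=\psi^{-1}W^{-1}\mathcal C,$$
$$Z-G^*_{zm}(G^*_{mm})^{-1}m=Z^\circ,\qquad G^*_{zz}-G^*_{zm}(G^*_{mm})^{-1}G^*_{mz}=fE\{(Z^\circ)^{\otimes2}\mid T\}.$$
Differentiating (10) at $R=0$, $s=0$, and using $E\phi=1$, we obtain
$$\text{for }V^\beta:\qquad \ell=MFW^{-1}(X-\xi),\quad J=-MH; \tag{13}$$
$$\text{for }S:\qquad \ell=\pi\phi g'(T)Z^\circ,\quad J=-D. \tag{14}$$

### A.3 Proof of Theorem 1

Let $\hat M=\operatorname{diag}(n^{-1}\sum_jw_j\tilde X_j)=M+O_P(n^{-1/2})$. By (4),
$$\hat M\{\hat\beta(\theta)-\beta_0\}=\frac1n\sum_jw_j\operatorname{diag}(\beta_0)(\phi_jI_p-\psi_j)X_j+V^\beta(\theta). \tag{15}$$
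The exact representation also holds for the population regression, so $\mu_h=MB_h$. In particular, $B_h=O(h^2)$.

Choose $\rho_n\to0$ with $P(|\tilde\theta-\theta_0|\le h\rho_n)\to1$. In the full case with $(nh^3)^{-1}=o(n^{-1/2})$, Lemma 3 would already finish the proof. To cover all of (5), we use the linearity of $V^\beta$ in the noise, and write $V^\beta=V^0+V^\varepsilon$ with $V^0$ noiseless. Since $(nh)^{-1}=o(n^{-1/2})$, Lemma 3 and (13) give
$$V^0(\tilde\theta)=MB_h-MH(\tilde\theta-\theta_0)+o_P(n^{-1/2}+|\tilde\theta-\theta_0|). \tag{16}$$

Define $\Lambda(G)v=(G_{mm}^{-1}v_m)_X$, smoothly cut off in $G$ as above. With probability tending to one,
$$V^\varepsilon(\theta)=\frac1n\sum_il_i(s)\phi_i\varepsilon_i,\qquad l_i(s)=\sum_jw_j\operatorname{diag}(\tilde X_j)\Lambda(G_j)k_{ij}v_{ij}.$$
The $l_i$ depend only on the design $\{X_j,Z_j,U_j\}_{j\le n}$. By Lemma 1, on a design event of probability tending to one, $l_i$ has Lipschitz constant $\lambda_i=Cx_i(y_i+x_i/N)$. By (12), $\sum\lambda_i^2=O_P(n)$. Applying (7) conditionally on the design gives
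$$\sup_{|s|\le\rho_n}|V^\varepsilon(\theta)-V^\varepsilon(\theta_0)|=O_P(\rho_nn^{-1/2}).$$
The errors are conditionally independent and centred, so
$$E\Big|n^{-1/2}\sum_i\{l_i(0)-\ell_i\}\phi_i\varepsilon_i\Big|^2=E\big|\{l_1(0)-\ell_1\}\phi_1\varepsilon_1\big|^2 .$$
This tends to zero by Lemma 2, since the term $j=1$ of $l_1(0)$ is $O(x_1^2/N)$. Thus $V^\varepsilon(\tilde\theta)=n^{-1}\sum_i\ell_i\phi_i\varepsilon_i+o_P(n^{-1/2})$.

Inserting this and (16) into (15) gives the expansion. The last assertion follows from the central limit theorem, because $n^{-1/2}=o(h)$. □

### A.4 Proof of Theorem 2

Write the points of the spherical cap as $\theta(\alpha)=(1-|\alpha|^2)^{1/2}\theta_0+\alpha$. Here $\alpha$ ranges over a closed ball $\mathcal B\subset\theta_0^\perp$ of radius asymptotic to $h\rho_n$. Note that $n^{-1/2}=o(\delta_n)$.

*Step 1: existence and uniqueness.* Let $\Psi(\alpha)=\alpha+D^+S\{\theta(\alpha)\}$. By Lemma 3 and (14), its derivative is uniformly $o_P(1)$ on $\mathcal B$, and $\Psi(0)=O_P(\delta_n)$. With probability tending to one, $\Psi$ is therefore a contraction of $\mathcal B$ into itself and has a unique fixed point $\hat\alpha$. The equation $D^+S=0$ says that $S$ is parallel to $\theta_0$. Since $\theta^\tau S(\theta)=0$ and $\theta^\tau\theta_0>0$, it is equivalent to $S=0$. So $\hat\theta=\theta(\hat\alpha)$ is the unique zero.

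*Step 2: the centring.* Put $z(\alpha)=D^+ES\{\theta(\alpha)\}$. For nonrandom sequences $\alpha,\alpha'\in\mathcal B$, comparison of Lemma 3(a) and (b) yields
$$z(\alpha')-z(\alpha)=-(\alpha'-\alpha)+o(n^{-1/2}+|\alpha'-\alpha|). \tag{17}$$
Let $\alpha_n$ minimize the continuous function $|z|$ on $\mathcal B$. Then $|z(\alpha_n)|\le|z(0)|=O(\delta_n)$, and (17) gives $\alpha_n=O(\delta_n)$. Hence $\alpha_n'=\alpha_n+z(\alpha_n)$ lies in $\mathcal B$ for large $n$. By minimality and (17),
$$|z(\alpha_n)|\le|z(\alpha_n')|=o(n^{-1/2}+|z(\alpha_n)|).$$
Thus $z(\alpha_n)=o(n^{-1/2})$. Set $\theta_n=\theta(\alpha_n)$ and $\beta_n=\beta_0+M^{-1}EV^\beta(\theta_n)$. Lemma 3 shows that $\beta_n-\beta_0=O(\delta_n)$.

*Step 3: the limit.* We have $\hat\alpha-\alpha_n=\Psi(\hat\alpha)-\Psi(\alpha_n)+D^+S(\theta_n)$, and the difference of the $\Psi$ terms is $o_P(|\hat\alpha-\alpha_n|)$. Lemma 3(b) and (14) give
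$$\hat\theta-\theta_n=\frac1n\sum_iD^+\pi_i\phi_i^2g_i'Z_i^\circ\varepsilon_i+o_P(n^{-1/2}).$$
Lemma 3(a) and (b), with (13) and (15), then give
$$\hat\beta(\hat\theta)-\beta_n=\frac1n\sum_i\chi_i-H(\hat\theta-\theta_n)+o_P(n^{-1/2}).$$
The summands in these two displays are uncorrelated, by (C4) and $E\{(X-\xi)(Z^\circ)^\tau\mid T\}=0$. The multivariate central limit theorem completes the proof. □

### A.5 Proof of Theorem 3

Conditions (C1)–(C5) and (5) hold with $w\equiv1$. Since $\bar G_{j,11}\ge1/4$, Lemma 1(a) gives $\min_j\sum_ik_{ij}\ge1/4-o_P(1)$. As $c_0c_1=1/9$, nothing is trimmed with probability tending to one. By Theorem 1, $\hat\beta-\beta_0=B_h+O_P(n^{-1/2})$.

Let $E_u$ denote expectation after reweighting the law of $U$ by $K\{(U-u)/h\}$. Kernel weighting preserves the independence of $X,Z,U,\varepsilon$. In the decomposition $\tilde X=(X-2)\psi(U)+2\psi(U)$, the first term is orthogonal to $1,Z,U$, and the second lies in their span. Therefore $\bar b(t,u)=E_u\psi/E_u\psi^2$, and
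$$B_h=\int_0^1\Delta(u)\,du,\qquad \Delta(u)=\psi(u)\frac{E_u\psi}{E_u\psi^2}-1 .$$

Let $h\le1/4$ and $\zeta=\int t^2K(t)\,dt$. For $h\le u\le1-h$,
$$\Delta(u)=-\frac{\zeta h^2}{\psi(u)^2+\zeta h^2}\le-\frac{\zeta h^2}3 .$$
For $0\le u<h$, we have $E_u\psi=\psi(u)+\eta$ with $0\le\eta\le h$. By symmetry, $E_{1-u}\psi=\psi(1-u)-\eta$. Jensen's inequality gives
$$\Delta(u)+\Delta(1-u)\le-\frac{\eta}{\psi(u)+\eta}+\frac{\eta}{\psi(1-u)-\eta}\le0,$$
since $\psi(u)+\eta\le\frac12+2h\le\frac32-2h\le\psi(1-u)-\eta$. Hence $B_h\le-\zeta h^2/6$, and $\sqrt nB_h\le-\zeta n^{1/10}/6\to-\infty$. □
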